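\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\La}{L_{\mathrm{avg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weighted random coordinate descent: sharp query bounds for optimization with noisy partial derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterized quantum circuit is trained from noisy partial derivatives, measured one at a time. Ding, Ko, Yao, Lin and Li proved that, under a local Polyak--{\L}ojasiewicz (PL) condition, random coordinate descent visits an $\epsilon$-optimal point within $\tilde O(\La\sigma^2d^2/(\mu^2\epsilon))$ queries, with a success probability limited by the initial loss. Under the same assumptions, we replace the mean $\La$ of the coordinate Lipschitz constants by $(d^{-1}\sum_i\sqrt{L_i})^2$, which can be smaller by a factor of order $d$. Our guarantee holds for the last iterate at any confidence level, and its leading term has no logarithm in $1/\epsilon$. We then prove a lower bound for all adaptive randomized algorithms under independent Gaussian noise. For equal coordinate constants with $\La/\mu\le d/\log(2d)$, it matches the leading term up to a universal constant, including the dependence on the confidence. Finally, we determine the effect of an $M$-Lipschitz Hessian, which circuit losses have: it caps the factor $\La/\mu$ at $1+(M^2\epsilon/\mu^3)^{1/4}$, and this is sharp as well.
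\end{abstract}

\section{Introduction}

A variational quantum algorithm prepares a state with a parameterized quantum circuit (PQC) $U(\theta)$, $\theta\in\R^d$, and uses a classical optimizer to minimize a loss such as
\[
f(\theta)=\langle\psi_0|U(\theta)^\dagger\mathsf H\,U(\theta)|\psi_0\rangle .
\]
Different partial derivatives of $f$ are measured on different circuits, and every measurement has shot noise. The natural cost of training is therefore the number of noisy partial derivatives used. Ding, Ko, Yao, Lin and Li \cite{ding} compared random coordinate descent (RCD) with gradient descent (GD) in this cost model. We ask how far their bound for RCD can be lowered, and what the best possible algorithm costs.

\subsection{Problem setup}

A \emph{query} is a pair $(\theta,i)\in\R^d\times\{1,\dots,d\}$. Its answer is $g_i(\theta)=\partial_if(\theta)+\xi$, where $\xi$ is fresh noise. A noisy gradient $g(\theta)$ costs $d$ queries. We normalize $\min f=0$.

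\begin{problem}
Given an accuracy $\epsilon$ and a failure probability $\eta$, return a point $\hat\theta$ with $\PP\{f(\hat\theta)\le\epsilon\}\ge1-\eta$, using as few queries as possible.
\end{problem}

The model proposed in \cite{ding} has Gaussian noise, while the theorems there need only a variance bound $\sigma^2$. Our first upper bound also needs only the variance bound. Our lower bound holds for Gaussian noise.

\subsection{Optimization methods}

We use two methods. Both run in epochs, and each epoch halves an upper bound on the loss.

\emph{Weighted RCD} gives coordinate $i$ its own learning rate $a_i$ and samples it with probability proportional to $1/a_i$:
\begin{equation}\label{eq:rcd}
\theta_{t+1}=\theta_t-a_{i_t}\,[g_{i_t}(\theta_t)]_{\tau_{i_t}}\,e_{i_t},\qquad
\PP\{i_t=i\}=\frac h{a_i},\qquad h=\Big(\sum_i a_i^{-1}\Big)^{-1}.
\end{equation}
Here $[\,\cdot\,]_\tau$ is the projection onto $[-\tau,\tau]$. Each step uses one query.

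The \emph{transported gradient method} is due to Cutkosky and Mehta \cite{cm}. It has a step length $a$ and an integer memory $b\ge1$. It takes $m_0$ to be the average of $b$ noisy gradients at $\theta_0$ and iterates
\begin{equation}\label{eq:igt}
\theta_{t+1}=\theta_t-a\frac{m_t}{\|m_t\|},\qquad
m_{t+1}=\Big(1-\frac1b\Big)m_t+\frac1b\,g\big(\theta_t+b(\theta_{t+1}-\theta_t)\big),
\end{equation}
with the convention $0/\|0\|=0$.

\subsection{Contribution}

Suppose that the PL inequality holds with constant $\mu$ on $\{f<\delta_f\}$, and let $L_i$ be the coordinate Lipschitz constants. The main result of \cite[Theorems 4 and 8]{ding} is that, with probability $1-f(\theta_0)/\delta_f-o(1)$, one of the first
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\La\sigma^2d^2}{\mu^2\epsilon}+\frac{dL_{\max}}\mu\Big)
\end{equation}
iterates of RCD is $\epsilon$-optimal. Our results, collected in Table \ref{tab}, are expressed through
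\[
L_{1/2}=\Big(\frac1d\sum_i\sqrt{L_i}\Big)^2,\qquad
\kappa_M=1+\Big(\frac{M^2\epsilon}{\mu^3}\Big)^{1/4}.
\]
\begin{itemize}
\item Under the assumptions of \cite{ding}, weighted RCD replaces $\La$ by $L_{1/2}$ and $L_{\max}$ by $\La$ in \eqref{eq:old}. From any point of the basin, its last iterate is $\epsilon$-optimal with any prescribed probability (Theorem \ref{thm:rcd}).
\item If the Hessian is $M$-Lipschitz and the noise is sub-Gaussian, as for PQCs, the factor $\La/\mu$ can be replaced by $\kappa_M$, which tends to $1$ as $\epsilon\to0$ (Theorem \ref{thm:igt}).
\item We prove a matching lower bound under independent Gaussian noise (Theorem \ref{thm:low}). It shows that the factor $d^2$ and the condition number must multiply, in a dimension that does not depend on $\epsilon$ or $\sigma$. This is the main technical result.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
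\begin{tabular}{|l|l|l|l|}
\hline
Result & Noise & Cost in units of $\sigma^2d/(\mu\epsilon)$ & Success probability\\
\hline
RCD \cite{ding} & finite variance & $\tilde O(d\La/\mu)$ & $1-f(\theta_0)/\delta_f-o(1)$\\
Theorem \ref{thm:rcd} & finite variance & $O(dL_{1/2}/\mu+\log^2\frac1\eta)$ & $1-\eta$\\
Theorem \ref{thm:rcd} & sub-Gaussian & $O(dL_{1/2}/\mu+\log\frac1\eta)$ & $1-\eta$\\
Theorem \ref{thm:igt} & sub-Gaussian & $O(d\kappa_M+\log\frac1\eta)$ & $1-\eta$\\
Theorem \ref{thm:low} & Gaussian & $\Omega(d\kappa_*+\log\frac1\eta)$ & $1-\eta$\\
\hline
\end{tabular}
\caption{The noise-dependent part of the cost. In the last row all $L_i$ are equal and $\kappa_*=\min\{L_{1/2}/\mu,\kappa_M,d/\log(2d)\}$.}\label{tab}
\end{table}

\subsection{Related works}

\noindent{\bf Coordinate methods.}
Sampling in proportion to $L_i$ goes back to Nesterov \cite{nes}. The weights $\sqrt{L_i}$ appear in accelerated methods for noiseless convex problems \cite{aqry,ns}; here they come from balancing the noise. RCD under a global PL condition is analyzed in \cite{kns}. For PQCs, uneven allocation of shots among coordinates is proposed in \cite{kubler}, an interpolation variant of coordinate descent in \cite{lai}, and a black-box query model with lower bounds in \cite{hn}.

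\medskip\noindent{\bf High-probability and local analysis.}
Exponential supermartingales, restarts and clipping are standard tools. For high-probability results under a global PL condition, see \cite{sadiev,kar,ow}. Weissmann et al.\ \cite{weiss} show that suitably initialized stochastic GD stays in a gradient-dominated region with high probability.

\medskip\noindent{\bf Higher smoothness.}
Iteration \eqref{eq:igt} builds on the gradient transport of Arnold et al.\ \cite{arnold}, and our estimate of its bias follows \cite{cm}. The exponent $1/4$ in $\kappa_M$ is what restarting the stationarity rate of \cite{cm} gives. We add stability in the basin, the additive dependence on the confidence, and the lower bound. For asymptotic results on averaging near a manifold of minima, see \cite{dk}.

\medskip\noindent{\bf Lower bounds.}
Yue, Fang and Lin \cite{yfl} treat noiseless PL optimization. The closest results to Theorem \ref{thm:low} are those of Masiha, Kiyavash and Thiran \cite{mkt} and of Ou and Wang \cite{ow}. They show that $\Omega(Lv/(\mu^2\epsilon))$ gradients of total variance $v$ are needed. Following \cite{acd}, their noise is designed to reveal the next hidden direction only on a rare event, so their bounds do not cover Gaussian measurement noise. Moreover, the dimension threshold in \cite{ow} scales with $(L/\mu)^2v/(\mu\epsilon)$. In our model $v=d\sigma^2$, so that threshold exceeds $d$ for small $\epsilon$. As a by-product, Theorem \ref{thm:low} gives the bound $\Omega(Lv/(\mu^2\epsilon))$ for additive isotropic Gaussian noise, in dimension $O((L/\mu)\log(2L/\mu))$.

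Our construction starts from a randomly rotated chain, as in Carmon et al.\ \cite{cdhs}. Bounding mutual information by Fisher information through a logarithmic Sobolev inequality is an idea of Aras et al.\ \cite{aras}. Our quadratic examples use the usual hypercube method; compare \cite{shamir}.

\subsection{An illustration: one stiff parameter}

Let $L_1=d^2\mu$ and $L_2=\dots=L_d=\mu$. Then $\La\ge d\mu$, while $L_{1/2}\le4\mu$. At fixed confidence, the leading term of \eqref{eq:old} is $\tilde O(d^3\sigma^2/(\mu\epsilon))$, and that of Theorem \ref{thm:rcd} is $O(d^2\sigma^2/(\mu\epsilon))$. Theorem \ref{thm:low}, with all coordinate constants equal to $\mu$, shows that no algorithm does better on this class.

\section{Preliminaries and main results}

\subsection{Notations and assumptions}

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants that may change from line to line. The loss $f$ is not constant.

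\begin{assumption}[Smoothness]\label{as:s}
The gradient of $f$ is $L$-Lipschitz. There are $L_i>0$ such that $|\partial_if(\theta+te_i)-\partial_if(\theta)|\le L_i|t|$ for all $\theta,t,i$.
\end{assumption}

\begin{assumption}[Noise]\label{as:n}
Given the past and the current query, $\E\xi=0$ and $\E\xi^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Local PL condition]\label{as:pl}
$\|\nabla f\|^2\ge2\mu f$ on the basin $\mathcal N=\{f<\delta_f\}$.
\end{assumption}

These are the assumptions of \cite{ding}. We write $\La$ and $L_{\max}$ for the mean and the maximum of the $L_i$, so that $\La/d\le L_{1/2}\le\La$. Assumption \ref{as:s} and $f\ge0$ give
\begin{equation}\label{eq:desc}
f(\theta+te_i)\le f(\theta)+t\,\partial_if(\theta)+\tfrac12L_it^2,\qquad(\partial_if)^2\le2L_if,
\end{equation}
and likewise $\|\nabla f\|^2\le2Lf$. Evaluating at a point with $0<f<\delta_f$ yields $\mu\le d\La$ and $\mu\le L$.

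We call the noise \emph{sub-Gaussian} if, conditionally, $\E e^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$. Set $\nu=1$ when this is assumed, and $\nu=2$ otherwise.

\begin{assumption}[Lipschitz Hessian]\label{as:h}
$\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le M\|\theta-\theta'\|$ for all $\theta,\theta'$. The value $M=\infty$ imposes no condition.
\end{assumption}

A loss built from gates $e^{-\mathrm i\theta_jG_j}$ has bounded derivatives of every order, so $M<\infty$. Parameter-shift estimates are bounded, and hence sub-Gaussian with $\sigma$ proportional to their range.

The initial point satisfies $f(\theta_0)\le\Delta<\delta_f$. The algorithms may use all of these constants. Throughout, $0<\eta\le1/10$ and
\[
\gamma=\min\{1,\delta_f/\Delta-1\},\qquad J=\lceil\log_2(\Delta/\epsilon)\rceil .
\]

\subsection{Main result: matching upper and lower bounds}

\begin{theorem}[Complexity of weighted RCD]\label{thm:rcd}
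Let Assumptions \ref{as:s}--\ref{as:pl} hold and let $0<\epsilon\le\gamma^2\Delta/2$. With the parameters of Section \ref{sec:proof}, method \eqref{eq:rcd} makes at most
\[
C\,\frac{\sigma^2d}{\mu\epsilon}\Big(\frac{dL_{1/2}}\mu+\log^\nu\frac1\eta\Big)
+C\,\frac{d\La}\mu\Big(J+\frac1\gamma\Big)\log\frac J\eta
\]
queries. With probability at least $1-\eta$, all its iterates lie in $\mathcal N$ and the last one satisfies $f\le\epsilon$.
\end{theorem}

Since $\mu\le d\La$, the first term at fixed $\eta$ is always $O(\La\sigma^2d^2/(\mu^2\epsilon))$.

\begin{theorem}[Complexity with a Lipschitz Hessian]\label{thm:igt}
Let Assumptions \ref{as:s}--\ref{as:h} hold with $M<\infty$ and sub-Gaussian noise, and let $0<\epsilon\le\gamma^2\Delta/2$. With the parameters of Section \ref{sec:proof}, method \eqref{eq:igt} has the same guarantee and makes at most
\[
C\,\frac{\sigma^2d}{\mu\epsilon}\Big(d\kappa_M+\log\frac1\eta\Big)+C\,\frac{dL}\mu J
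\]
queries.
\end{theorem}

\begin{theorem}[Lower bound under Gaussian noise]\label{thm:low}
Let $d\ge1$, $\mu,\sigma,\epsilon>0$, $\bar L\ge\mu/d$ and $M\in[0,\infty]$. Consider the $C^\infty$ functions on $\R^d$ with $f(0)\le23\epsilon$ that satisfy Assumptions \ref{as:s}, \ref{as:pl} and \ref{as:h} with $L_i=\bar L$, $L=\max\{\bar L,\mu\}$ and $\delta_f=\infty$. Let the noise be i.i.d.\ $N(0,\sigma^2)$. Suppose that an adaptive randomized algorithm makes at most $N$ queries and achieves $\PP\{f(\hat\theta)\le\epsilon\}\ge1-\eta$ for every such $f$. Then
\[
N\ge c\,\frac{\sigma^2d}{\mu\epsilon}\Big(d\kappa_*+\log\frac1\eta\Big),\qquad
\kappa_*=\min\Big\{\frac{\bar L}\mu,\ \kappa_M,\ \frac d{\log(2d)}\Big\}.
\]
\end{theorem}

Suppose that all $L_i$ equal $\bar L$, that $\epsilon\le\gamma^2\Delta/23$, and that $\min\{\bar L/\mu,\kappa_M\}\le d/\log(2d)$. The three theorems then show that the optimal cost under Gaussian noise is
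\begin{equation}\label{eq:rate}
\Theta\left(\frac{\sigma^2d^2}{\mu\epsilon}\min\Big\{\frac{\bar L}\mu,\ 1+\Big(\frac{M^2\epsilon}{\mu^3}\Big)^{1/4}\Big\}+\frac{\sigma^2d}{\mu\epsilon}\log\frac1\eta\right),
\end{equation}
up to an additive term that is independent of $\sigma$ and polylogarithmic in $1/\epsilon$. The function class of \cite{ding} is the case $M=\infty$. The lower bound also shows that $L_{1/2}$ is the right average for unequal constants.

\begin{corollary}\label{cor}
Let $M=\infty$, and replace the coordinate constants in Theorem \ref{thm:low} by any $L_1,\dots,L_d$ with $1\le L_i/\mu\le(d/\log(2d))^{2/3}$, taking $L=L_{\max}$. Then
\[
N\ge\frac c{(1+\log d)^2}\,\frac{L_{1/2}\,\sigma^2d^2}{\mu^2\epsilon}.
\]
\end{corollary}

\section{Proof of main results}\label{sec:proof}

We state four lemmas and deduce the theorems from them. The lemmas are proved in the appendices.

\subsection{Stochastic stability}

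An epoch has inputs $\ell>0$, $\gamma'\in(0,1]$ and $\eta'\in(0,1/10]$ with $(1+\gamma')\ell\le\delta_f$. It starts from a point, again called $\theta_0$, with $f(\theta_0)\le\ell$. It \emph{succeeds} if all its iterates lie in $\mathcal N$ and the last one has loss at most $\ell/2$.

For weighted RCD, put $S=\sum_i\sqrt{L_i}$, $K=(8/\gamma')\log(1/\eta')$ and $\lambda=K/\ell$, and choose
\begin{equation}\label{eq:par}
\frac1{a_i}=128\Big(KL_i+\frac{\sigma^2S\sqrt{L_i}}{\mu\ell}+\frac{K^\nu\sigma^2}\ell\Big),\qquad
\tau_i=\begin{cases}\infty,&\nu=1,\\ (6\lambda a_i\sqrt{L_i\ell}\,)^{-1},&\nu=2.\end{cases}
\end{equation}
Let $\alpha=h\mu/4$. The epoch has $n$ steps, where $n$ is the least integer with $(1-\alpha)^n\le1/4$.

\begin{lemma}\label{lem:rcd}
Under Assumptions \ref{as:s}--\ref{as:pl}, this epoch succeeds with probability at least $1-\eta'$. Its number of queries is at most
\[
C\Big(\frac{Kd\La}\mu+\frac{\sigma^2S^2}{\mu^2\ell}+\frac{K^\nu\sigma^2d}{\mu\ell}\Big).
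\]
\end{lemma}

For the transported gradient method, put $G=\sqrt{\mu\ell/2}$ and run $n$ steps with
\begin{equation}\label{eq:par2}
b=\Big\lceil\frac{512\,d\sigma^2}{\gamma'\mu\ell}\Big\rceil,\quad
n=\Big\lceil\frac{16L}\mu+\frac{16(b-1)\sqrt{MG}}\mu+\frac{1024\,\sigma^2\log(1/\eta')}{\gamma'\mu\ell}\Big\rceil,\quad
a=\frac{4G}{n\mu}.
\end{equation}

\begin{lemma}\label{lem:igt}
Under the assumptions of Theorem \ref{thm:igt}, this epoch succeeds with probability at least $1-\eta'$. Its number of queries is at most
\[
C\,\frac{dL}\mu+C\,\frac{\sigma^2d}{\gamma'\mu\ell}\Big(d+d\Big(\frac{M^2\ell}{\mu^3}\Big)^{1/4}+\log\frac1{\eta'}\Big).
\]
\end{lemma}

The stability proof of \cite{ding} applies a maximal inequality to the stopped loss, which produces the ratio $f(\theta_0)/\delta_f$. Lemma \ref{lem:rcd} applies it to an exponential of the loss whose rate increases with time. This controls the whole path and its endpoint together.

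\subsection{Convergence analysis}

\begin{proof}[Proof of Theorems \ref{thm:rcd} and \ref{thm:igt}]
Run epochs $j=0,\dots,J-1$, each from the endpoint of the previous one, with inputs
\[
\ell_j=2^{-j}\Delta,\qquad(\gamma_0,\eta_0)=\Big(\gamma,\frac\eta2\Big),\qquad
(\gamma_j,\eta_j)=\Big(1,\frac\eta{4(J-j)^2}\Big)\quad(j\ge1).
\]
Then $(1+\gamma_j)\ell_j\le\delta_f$ and $\sum_j\eta_j\le\eta$. So all epochs succeed with probability at least $1-\eta$, and the final loss is then at most $2^{-J}\Delta\le\epsilon$. We have $\ell_j>2^{J-j-1}\epsilon$ and $\gamma_0^2\ell_0\ge\epsilon$. Hence, for $p\in\{3/4,1\}$,
\[
\sum_j\frac1{\gamma_j\ell_j^p}\le\frac C{\epsilon^p},\qquad
\sum_j\frac{\log^\nu(1/\eta_j)}{\gamma_j^2\ell_j}\le\frac{C\log^\nu(1/\eta)}\epsilon,\qquad
\sum_j\frac{\log(1/\eta_j)}{\gamma_j}\le C\Big(J+\frac1\gamma\Big)\log\frac J\eta .
\]
Add the costs in Lemma \ref{lem:rcd} or Lemma \ref{lem:igt}, and use $S^2=d^2L_{1/2}$.
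\end{proof}

\subsection{Lower bounds}

Quadratic losses account for the confidence term and for bounded $\kappa_*$.

\begin{lemma}\label{lem:quad}
In the setting of Theorem \ref{thm:low},
\[
N\ge c\,\frac{\sigma^2d}{\mu\epsilon}\Big(d\min\Big\{1,\frac{\bar L}\mu\Big\}+\log\frac1\eta\Big).
\]
\end{lemma}

For large $\kappa_*$ we use a nonconvex family.

\begin{lemma}\label{lem:chain}
There are universal constants $Q,c_1,c_2>0$ with the following property. Let $T$ be even with $4\le T\le c_2d/\log(2d)$. There is a random $C^\infty$ function $F$ on $\R^d$, with minimum $F^*$, that always satisfies
\begin{equation}\label{eq:props}
\|\nabla^2F\|,\ \|\nabla^3F\|\le C,\qquad\|\nabla F\|^2\ge\frac{F-F^*}{2QT},\qquad F(0)-F^*\le23T .
\end{equation}
For every $s>0$, any algorithm that makes $N\le c_1Td^2s^2/4$ queries to $F$ with i.i.d.\ $N(0,s^2)$ noise has $F(\hat x)-F^*>T$ at its output $\hat x$, with probability at least $0.7$.
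\end{lemma}

The function $F$ hides $T$ orthonormal directions, which must be found in order. In an ordinary chain, a query of norm $\sqrt T$ needs only correlation $T^{-1/2}$ with one direction to expose the next, and such weak correlation is cheap to obtain under Gaussian noise. We add a gate that exposes the next direction only when the component of the query outside the directions found so far is bounded. Passing the gate requires constant correlation, which costs order $d^2s^2$ queries. Where the gate is not fully open the gradient is large, so the PL inequality is preserved.

\begin{proof}[Proof of Theorem \ref{thm:low}]
By Lemma \ref{lem:quad}, it suffices to prove $N\ge c\kappa_*\sigma^2d^2/(\mu\epsilon)$ when $\kappa_*$ exceeds a large universal constant. With $F$ from Lemma \ref{lem:chain}, set
\[
f(\theta)=\frac\epsilon T\big(F(\theta/\rho)-F^*\big),\qquad\rho^2=\frac\epsilon{4QT^2\mu}.
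\]
By \eqref{eq:props}, $\|\nabla f\|^2\ge2\mu f$, $f(0)\le23\epsilon$, $\|\nabla^2f\|\le CT\mu$ and $\|\nabla^3f\|\le CT^2\mu^{3/2}\epsilon^{-1/2}$. We can therefore choose an even $T\ge\max\{4,c\kappa_*\}$ for which Lemma \ref{lem:chain} applies and $f$ is in the required class. A query to $f$ is equivalent to a query to $F$ with noise variance $s^2=(\sigma T\rho/\epsilon)^2=\sigma^2/(4Q\mu\epsilon)$. Also, $f\le\epsilon$ means $F-F^*\le T$. Thus $N>c_1Td^2s^2/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Order the constants so that $L_1\ge\dots\ge L_d$, and let $k$ maximize $k\sqrt{L_k}$. Then $S\le(1+\log d)\,k\sqrt{L_k}$. Also $k\sqrt{L_k}\ge d\sqrt\mu$, so $k\ge d\sqrt{\mu/L_k}\ge(L_k/\mu)\log(2d)$. Apply Theorem \ref{thm:low} in dimension $k$, with $\bar L=L_k$, to functions of the first $k$ coordinates. Queries to the other coordinates return pure noise. We obtain $N\ge ck^2L_k\sigma^2/(\mu^2\epsilon)$.
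\end{proof}

\section{Conclusion}

Weighted RCD improves the bound of \cite{ding} under the same assumptions, by a factor of up to order $d$, and removes the limit on its success probability. For equal coordinate constants and Gaussian noise, \eqref{eq:rate} gives the optimal noise-dependent cost with or without a Lipschitz Hessian.

Our lower bound has three limitations. It does not address the terms independent of $\sigma$. Its condition-number factor stops growing at $d/\log(2d)$; some restriction on the dimension is needed, since for $d\le3$ the noise term has no polynomial dependence on $L/\mu$ \cite{ow}. Finally, the hard functions satisfy the assumptions above but are not presented as circuit losses, so a method that uses the algebraic structure of a particular circuit could be faster.

\appendix

\section{Stochastic stability of weighted RCD}

We first recall a standard estimate; see \cite{hkz}. Suppose that a random vector $\xi$ satisfies $\E e^{\ip v\xi}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. If $\mathsf A$ is a fixed matrix, $t\ge0$ and $t\sigma^2\|\mathsf A\|^2\le1/4$, then, with an independent standard Gaussian vector $w$,
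\begin{equation}\label{eq:hkz}
\E e^{t\|\mathsf A\xi\|^2}=\E e^{\sqrt{2t}\ip w{\mathsf A\xi}}
\le\det(I-2t\sigma^2\mathsf A\mathsf A^\top)^{-1/2}\le e^{2t\sigma^2\|\mathsf A\|_F^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rcd}]
\emph{One step.} Let $\theta\in\mathcal N$ with $f(\theta)\le2\ell$, and let $\theta^+$ be the next iterate. Condition on the sampled index $i$. Write $a=a_i$, $\tau=\tau_i$, $D=\partial_if(\theta)$ and $\tilde\xi=[g_i(\theta)]_\tau-D$. Put
\[
x_i=\lambda aD^2,\qquad y_i=\lambda L_ia^2\sigma^2 .
\]
By \eqref{eq:desc} and \eqref{eq:par},
\[
D^2\le4L_i\ell,\qquad KaL_i\le\tfrac1{128},\qquad K^{\nu-1}\lambda a\sigma^2\le\tfrac1{128}.
\]
As $K\ge1$, this gives $x_i\le1/32$ and $y_i\le128^{-2}$. Again by \eqref{eq:desc},
\[
\lambda\big(f(\theta^+)-f(\theta)\big)\le-x_i/2+Y,\qquad Y=-\lambda aD\tilde\xi+\lambda L_ia^2\tilde\xi^2 .
\]
We claim that $\E e^Y\le e^{x_i/4+2y_i}$. If $\nu=1$, the Cauchy--Schwarz inequality and \eqref{eq:hkz} give $\E e^Y\le\exp(\lambda^2a^2D^2\sigma^2+2y_i)$, which suffices.

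If $\nu=2$, then $\tau=\sqrt{L_i\ell}/(6KaL_i)\ge2|D|$. Clipping is a contraction that fixes $D$, so $\E\tilde\xi^2\le\sigma^2$. Moreover $|\tilde\xi|\le3\tau/2$ and
\[
|\E\tilde\xi|\le\E(|\xi|-\tau/2)_+\le\frac{\sigma^2}{2\tau}=3\lambda a\sigma^2\sqrt{L_i\ell}.
\]
The two terms of $Y$ are at most $1/2$ and $1/16$ in absolute value, so $e^Y\le1+Y+Y^2$. The claim follows from
\begin{align*}
\E Y&\le x_i/8+2\lambda a(\E\tilde\xi)^2+y_i\le x_i/8+(1+18K\lambda a\sigma^2)y_i\le x_i/8+\tfrac54y_i,\\
\E Y^2&\le2\lambda^2a^2D^2\sigma^2+y_i/8\le x_i/64+y_i/8 .
\end{align*}

Thus $\E[e^{\lambda(f(\theta^+)-f(\theta))}\mid i]\le e^{-x_i/4+2y_i}\le1-x_i/8+4y_i$. The PL inequality and \eqref{eq:par} give
\[
\sum_i\frac h{a_i}x_i=\lambda h\|\nabla f(\theta)\|^2\ge2\lambda h\mu f(\theta),\qquad
\sum_i\frac h{a_i}y_i=\lambda h\sigma^2\sum_iL_ia_i\le\frac{\lambda h\mu\ell}{128}.
\]
Averaging over $i$ and using $1+z\le e^z$, we obtain
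\begin{equation}\label{eq:one}
\E e^{\lambda(f(\theta^+)-\ell/8)}\le e^{\lambda(1-\alpha)(f(\theta)-\ell/8)} .
\end{equation}

\emph{The epoch.} Since $\mu\le\sum_iL_i$, we have $\alpha\le1/512$. Hence $(1-\alpha)^n\ge1/8$ and $n\le2/\alpha=(8/\mu)\sum_ia_i^{-1}$, which is the stated cost. Let $t_*$ be the first time at which $f(\theta_t)\ge(1+\gamma')\ell$, and set
\[
V_t=\exp\big(\lambda(1-\alpha)^{n-t}(f(\theta_t)-\ell/8)\big),\qquad0\le t\le n .
\]
By \eqref{eq:one} and Jensen's inequality for the power $(1-\alpha)^{n-t-1}\le1$, the process $V_{t\wedge t_*}$ is a nonnegative supermartingale. By the maximal inequality, it stays below $V_0/\eta'=e^{K\gamma'/8}V_0$ with probability at least $1-\eta'$. On that event, for all $t\le n\wedge t_*$,
\[
f(\theta_t)<\frac\ell8+(1-\alpha)^t\,\frac{7\ell}8+(1-\alpha)^{t-n}\,\frac{\gamma'\ell}8 .
\]
The right side is at most $(1+\gamma')\ell$, so $t_*>n$. At $t=n$ it is at most $15\ell/32$.
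\end{proof}

\section{Stochastic stability of the transported gradient method}

\begin{proof}[Proof of Lemma \ref{lem:igt}]
The epoch uses $d(b+n-1)$ queries, which by \eqref{eq:par2} gives the stated cost.

\emph{Bias.} Let $z_t=\theta_{t-1}+b(\theta_t-\theta_{t-1})$ and $E_t=m_t-\nabla f(\theta_t)$. Then
\[
E_t=(1-\tfrac1b)E_{t-1}+\tfrac1b\big(g(z_t)-\nabla f(z_t)\big)+R_t,
\]
where $R_t=(1-\frac1b)\nabla f(\theta_{t-1})+\frac1b\nabla f(z_t)-\nabla f(\theta_t)$. Since $\theta_t=(1-\frac1b)\theta_{t-1}+\frac1bz_t$, the linear terms in the Taylor expansion at $\theta_t$ cancel. Hence
\[
\|R_t\|\le\frac{Ma^2}2\Big(1-\frac1b+\frac{(b-1)^2}b\Big)=\frac{M(b-1)a^2}2 .
\]
Unroll the recursion, and let $\zeta_t$ be the part of $E_t$ formed by $E_0$ and the noise terms. By \eqref{eq:par2},
\[
\|E_t-\zeta_t\|\le\tfrac12Mb(b-1)a^2\le M(b-1)^2a^2\le G/16 .
\]

\emph{Noise.} We have $(\zeta_0,\dots,\zeta_{n-1})=\mathsf A\xi$, where $\xi$ lists all noise variables of the epoch. The fixed matrix $\mathsf A$ has $nd$ rows and entries in $[0,1/b]$, and its row and column sums are at most $1$. So $\|\mathsf A\|\le1$ and $\|\mathsf A\|_F^2\le nd/b$. Successive conditioning shows that \eqref{eq:hkz} applies to $\xi$. Taking $t=1/(4\sigma^2)$ there and using Markov's inequality, we get
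\[
\sum_{t<n}\|\zeta_t\|^2\le\sigma^2\big(2nd/b+4\log(1/\eta')\big)
\]
with probability at least $1-\eta'$. On this event, the numbers $Z_t=16\|\zeta_t\|^2/(n\mu)$ satisfy $\sum_{t<n}Z_t\le\gamma'\ell/8$.

\emph{Descent.} We have $\ip{\nabla f(\theta_t)}{m_t/\|m_t\|}\ge\|\nabla f(\theta_t)\|-2\|E_t\|$. Also $La\le G/4$ and $2\|\zeta_t\|\le G/4+4\|\zeta_t\|^2/G$. Smoothness therefore gives
\[
f(\theta_{t+1})\le f(\theta_t)-a\|\nabla f(\theta_t)\|+aG/2+Z_t,\qquad aG/2=\ell/n\le\ell/16 .
\]
Put $w_t=f(\theta_t)-\sum_{j<t}Z_j$. We show by induction that $w_t\le\max\{(1-t/n)\ell,\,3\ell/8\}$. This holds at $t=0$. If it holds at $t$, then $f(\theta_t)\le\ell+\gamma'\ell/8<\delta_f$. If $f(\theta_t)\ge\ell/4$, the PL inequality gives $\|\nabla f(\theta_t)\|\ge G$, so $w_{t+1}\le w_t-\ell/n$. Otherwise $w_{t+1}\le\ell/4+\ell/16$. This completes the induction, and $f(\theta_n)\le3\ell/8+\ell/8=\ell/2$.
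\end{proof}

\section{Quadratic instances}

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use that the two error probabilities of any test sum to at least $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \cite[Chapter 2]{tsy}.

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Take $r$ disjoint blocks of $m\ge\mu/\bar L$ coordinates, and let $v_j$ be the indicator vector of block $j$ divided by $\sqrt m$. For $z$ uniform in $\{\pm1\}^r$, set
\[
f_z(\theta)=\frac\mu2\sum_{j=1}^r\big(\ip{v_j}\theta-\rho z_j\big)^2,\qquad\rho^2=\frac{16\epsilon}{\mu r}.
\]
These functions are in the class: $\|\nabla f_z\|^2=2\mu f_z$, $f_z(0)=8\epsilon$, and the Hessian is constant, with norm $\mu$ and diagonal entries at most $\mu/m$. If $f_z(\hat\theta)\le\epsilon$, the sign of $\ip{v_j}{\hat\theta}$ differs from $z_j$ for at most $r/8$ indices.

Flipping $z_j$ shifts the answers in block $j$ by $2\mu\rho/\sqrt m$ and changes no others. By the chain rule, the KL divergence between the two transcript laws, averaged over $z$ and $j$, is at most
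\[
\mathcal K=\frac Nr\cdot\frac{2\mu^2\rho^2}{m\sigma^2}=\frac{32N\mu\epsilon}{r^2m\sigma^2}.
\]
By Pinsker's and Jensen's inequalities, the expected fraction of wrong signs is at least $\frac12(1-\sqrt{\mathcal K/2})$. It is also at most $1/8+\eta<1/4$, so $\mathcal K>1/2$. The choice $m=\lceil\mu/\bar L\rceil\le d$ and $r=\lfloor d/m\rfloor$ gives $r^2m\ge\frac18d^2\min\{1,\bar L/\mu\}$, and hence the first term.

For the second term take $m=d$ and $r=1$. A successful output now identifies $z$, so $2\eta\ge\frac12e^{-\mathcal K}$. Thus $\mathcal K\ge\log\frac1{4\eta}\ge c\log\frac1\eta$.
\end{proof}

\section{The proof of Lemma \ref{lem:chain}}

\subsection{Construction}

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{gather*}
\chi(t)=1-\varphi(t-1),\qquad A(t)=\varphi(t-3),\qquad\psi(t)=t^2\varphi(t-1)\big(1-\varphi(t-6)\big),\\
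H(t)=5\int_{-\infty}^t\varphi(v+2)\big(1-\varphi(v-5)\big)\,dv,\qquad H_+(t)=H(t)\varphi(t-2),\qquad H_-=H-H_+ .
\end{gather*}
All six functions are nonnegative and bounded, and so are the absolute values of their derivatives of each order. We use the following properties.
\begin{itemize}
\item $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
\item $\psi$ is supported in $[1,7]$, and $\psi(t)\le t^2$ with equality on $[2,6]$.
\item $0\le H'\le5$, $H'=5$ on $[-1,5]$, and $H$ is concave on $[-1,\infty)$.
\item $H_-$ is supported in $[-2,3]$, and $H_+'$ is supported in $[2,6]$.
\item $t^2/2-H(t)$ is minimized at $t=5$. Its minimum $-\omega$ satisfies $17\le\omega\le23$.
\end{itemize}

Let $u_1,\dots,u_T$ be a uniformly random orthonormal frame in $\R^d$. Write $y_j=\ip{u_j}x$ and $y_0=4$. Let $\Pi_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$. For $1\le k\le T$, define
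\begin{align*}
B_k&=\sum_{j=1}^kA(y_{j-1})H_+(y_j),& r_k&=2\sum_{j=1}^{k-1}\big(1-A(y_j)\big),\\
W_k&=\sum_{j=1}^k\chi(r_j)H_-(y_j),& q_k&=\|x\|^2-\sum_{j=1}^k\psi(y_j)\ \ge\ \|\Pi_kx\|^2 .
\end{align*}
With $\chi_0=\chi(\|x\|^2/(QT))$, put
\[
F_k(x)=\tfrac12\|x\|^2-\chi_0\big(B_k+\chi(q_k/Q)\,W_k\big),\qquad F=F_T .
\]
The function $F_k$ depends only on $u_1,\dots,u_k$. The factor $\chi(q_k/Q)$ is the gate.

\subsection{Smoothness and the PL inequality}

In this subsection the constants $C$ do not depend on $Q\ge1$.

Each of $B_k$, $r_k$ and $\sum_j\psi(y_j)$ is a sum of functions of $(y_{j-1},y_j)$ with bounded derivatives. Its $p$-th derivative along a unit vector $v$ is thus at most $C\sum_j|\ip{u_j}v|^p$ in absolute value. This is at most $C\sqrt T$ for $p=1$, and at most $C$ for $p=2,3$.

A nonnegative function $r$ with $\|\nabla^2r\|\le C$ satisfies $\|\nabla r\|^2\le2Cr$. Applying this to $r_j$ and $q_k$ shows that $\chi(r_j)$ and $\chi(q_k/Q)$ have derivatives up to order three bounded by $C$.

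The $j$-th summand of $W_k$ vanishes with all its derivatives unless $y_j<3$ and $y_l>3$ for all $l<j$. At each point this holds for at most one $j$. Hence $W_k$ and $\chi(q_k/Q)W_k$ are bounded by $C$, together with their derivatives up to order three. Finally, $B_k\le CT$ and $\|\nabla^p\chi_0\|\le CT^{-p/2}$ for $p\le3$. The product rule gives
\begin{equation}\label{eq:der}
\|\nabla F_k(x)-x\|\le C\sqrt T,\qquad\|\nabla^2F_k\|,\ \|\nabla^3F_k\|\le C .
\end{equation}

Fix $Q>25$ large enough for the first two cases below. The four cases cover $\R^d$.
\begin{enumerate}
\item \emph{$\|x\|^2\ge QT$.} By \eqref{eq:der}, $\|\nabla F\|\ge\|x\|/2$.

\item \emph{$\|x\|^2<QT$ and $q_T\ge Q$.} The vector $\nabla B_T$ lies in the span of those $u_j$ with $y_j\in[2,6]$. Therefore
\[
\|x-\nabla B_T\|^2\ge\|x\|^2-\sum_{j\ge1:\,y_j\in[2,6]}y_j^2\ge q_T,
\]
and $\|\nabla F\|\ge\sqrt Q-C\ge1$.

\item \emph{$\|x\|^2<QT$, $q_T<Q$, and some $y_j<4$.} Take the least such $j$. Near $x$ we have $F=\frac12\|x\|^2-B_T-W_T$. Since $A(y_{j-1})=\chi(r_j)=1$, the $j$-th summands of $B_T$ and $W_T$ add up to $H(y_j)$. Every other summand is nondecreasing in $y_j$. Hence $\ip{\nabla F}{u_j}\le y_j-H'(y_j)\le-1$.

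\item \emph{$\|x\|^2<QT$ and all $y_j\ge4$.} On this convex set, $F$ agrees to first order with $\frac12\|x\|^2-\sum_{j=1}^TH(y_j)$, which is $1$-strongly convex there. The set contains the critical point $x^*=5\sum_ju_j$ and no other, and on it $\|\nabla F\|^2\ge2(F-F(x^*))$.
\end{enumerate}
So $x^*$ is the only critical point of the coercive function $F$, and $F^*=F(x^*)=-\omega T$. In particular, $F-F^*\le\frac12\|x\|^2+23T$. The right side is at most $2\|x\|^2$ in case 1, and at most $2QT$ in cases 2 and 3. This proves \eqref{eq:props}. From now on, constants may depend on the fixed number $Q$.

\subsection{Three properties of the family}

\noindent{\bf Loss.} At most one summand of $W_T$ is nonzero, so for some index $j_0$,
\[
F(x)\ge\sum_{j\ne j_0}\big(y_j^2/2-H_+(y_j)\big)+\big(y_{j_0}^2/2-H(y_{j_0})\big).
\]
Each of these $T$ terms is at least $-\omega$. Those with $j\ne j_0$ and $y_j\le1$ are nonnegative. Therefore
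\begin{equation}\label{eq:gap}
F(x)-F^*\ge\omega\big(\#\{j:y_j\le1\}-1\big).
\end{equation}

\noindent{\bf Locality.} Call $x$ a \emph{$k$-hit} if $y_k>3$ and $\|\Pi_kx\|^2<2Q$. We claim that
\begin{equation}\label{eq:loc}
\nabla F(x)=\nabla F_k(x)\quad\text{if $x$ is not a $k$-hit and $y_j\le1$ for all $j>k$.}
\end{equation}
Indeed, $\psi$ and $H_+$ vanish on $(-\infty,1]$, so $q_T$ and $B_T$ agree with $q_k$ and $B_k$ to first order at $x$. If $y_k\le3$, the summands of $W_T$ with $j>k$ vanish to first order. If $\|\Pi_kx\|^2\ge2Q$, the gate vanishes to first order.

\medskip\noindent{\bf Sensitivity.} Fix $x$, $i$ and $u_1,\dots,u_{k-1}$. Regard $\partial_iF_k(x)$ as a function of $u=u_k$ on the unit sphere in the range of $\Pi_{k-1}$. We claim that its spherical gradient satisfies
\begin{equation}\label{eq:sens}
\|\nabla_u\partial_iF_k(x)\|^2\le C(1+T\beta_k^2),\qquad\beta_k=\max_{j\le k}\|u_j\|_\infty .
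\end{equation}
Let $v$ be a unit tangent vector, so that $v\perp u_1,\dots,u_k$. The value $F_k(x)$ depends on $u$ only through $y_k$. Its derivative as $u$ moves along $v$ is $-\ip vx(\Gamma_1+\Gamma_2)$, where
\begin{align*}
\Gamma_1&=\chi_0\,A(y_{k-1})H_+'(y_k),\\
\Gamma_2&=\chi_0\big[\chi(q_k/Q)\chi(r_k)H_-'(y_k)-Q^{-1}\chi'(q_k/Q)\psi'(y_k)W_k\big].
\end{align*}
The corresponding derivative of $\partial_iF_k(x)$ is
\[
-v_i(\Gamma_1+\Gamma_2)-\ip vx\,\partial_i\Gamma_1-\ip vx\,\partial_i\Gamma_2 .
\]
The first term is bounded. On the support of $\Gamma_1$, we have $|\ip vx|\le\sqrt{2QT}$ and $|\partial_i\Gamma_1|\le C(T^{-1/2}+\beta_k)$. On the support of $\Gamma_2$, we have $\ip vx^2\le q_k\le2Q$ and $|\partial_i\Gamma_2|\le C$. This proves \eqref{eq:sens}.

\subsection{The query bound}

We use three standard facts. In the first two, $u$ is uniform on the unit sphere of $\R^m$, $m\ge2$.
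\begin{itemize}
\item[(a)] For a unit vector $v$ and $t\ge0$, $\PP\{\ip uv\ge t\}\le e^{-mt^2/2}$ \cite[Lemma 2.2]{ball}.
\item[(b)] For smooth $p>0$, $\E[p\log(p/\E p)]\le\frac1{2(m-1)}\E[\|\nabla_up\|^2/p]$. This is the logarithmic Sobolev inequality on the sphere \cite{mw}.
\item[(c)] For probability laws $P,P'$ and an event $\mathcal E$, $P(\mathcal E)\log(1/P'(\mathcal E))\le\mathrm{KL}(P\|P')+\log2$. This follows from data processing.
\end{itemize}
We will choose $c_1\le1$ small, and then $c_2\le1$ small. Since $4\le T\le c_2d/\log(2d)$, we may assume that $T\le d/2$ and that $d$ exceeds any given universal constant. By (a) and a union bound, $\E\beta_k^2\le C\log(2d)/d$. Hence
\begin{equation}\label{eq:beta}
\E[1+T\beta_k^2]\le C .
\end{equation}

By conditioning on its random seed, we may take the algorithm to be deterministic, with exactly $N$ queries $(x_t,i_t)$. For the analysis, let it go on querying its output forever, so that $x_{N+1}=\hat x$. Put
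\[
n_0=\lceil s^2/d^3\rceil,\qquad n=\lfloor c_1d^2s^2\rfloor .
\]

We compare the true oracle with an auxiliary oracle that keeps a \emph{level} $k$, initially $1$. If $k<T$ and the current query is the $n_0$-th $k$-hit submitted at level $k$, the level increases by one and the same query is submitted at the new level. Otherwise the query is answered by $\partial_iF_k(x)$ plus fresh $N(0,s^2)$ noise. Thus at most $n_0-1$ of the $k$-hits are answered at each level $k<T$. Let $k_t$ be the level at which query $t$ is answered. Probabilities below refer to the auxiliary oracle unless stated otherwise.

\medskip\noindent{\bf Step 1: the two oracles are close.}
Call query $t$ \emph{lucky} if $\|x_t\|^2\le2QT$ and $\ip{u_j}{x_t}>1$ for some $j>k_t$. The event $\{k_t=k\}$, and the point $x_t$ on that event, are determined by $u_1,\dots,u_k$ and the noise. Given these, each $u_j$ with $j>k$ is uniform on the unit sphere of a space of dimension at least $d/2$. By (a), for small $c_2$,
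\begin{equation}\label{eq:lucky}
\PP\{\text{query $t$ is lucky}\}\le Te^{-d/(8QT)}\le d^{-6}.
\end{equation}
If $\|x\|^2>2QT$, then $\nabla F_k(x)=x$ for every $k$. So, by \eqref{eq:loc}, the mean answers of the two oracles differ only at lucky queries and at no more than $T(n_0-1)$ answered hits. By \eqref{eq:der}, they differ by at most $C\sqrt T$. For the joint laws of the frame and the first $N$ answers, the chain rule gives
\[
\mathrm{KL}(\text{auxiliary}\,\|\,\text{true})\le\frac{CT}{s^2}\big(T(n_0-1)+Nd^{-6}\big)\le CT^2(d^{-3}+d^{-4})\le\frac Cd .
\]
The total variation distance between these laws is therefore at most $0.1$.

\medskip\noindent{\bf Step 2: a level is rarely short.}
Call a level $k<T$ \emph{short} if it is reached and then left after at most $n$ answers at that level. Condition on reaching level $k$, and on the data $\mathcal G$ consisting of $u_1,\dots,u_{k-1}$ and the answers given up to then. Nothing so far depends on $u_k$. Hence $u=u_k$ is uniform on the unit sphere of a space of dimension $m=d-k+1>d/2$.

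Imagine that the next $n$ queries are all answered with $F_k$, regardless of hits. Let $Y\in\R^n$ be the answers and $p_u(Y)$ their density. They determine $n+1$ query points. The level is short exactly when at least $n_0$ of these points are $k$-hits. Call this event $\mathcal E$.

With $\xi_t$ denoting the noise in these answers, the score is
\[
\nabla_u\log p_u(Y)=s^{-2}\sum_t\xi_t\,\nabla_u\partial_{i_t}F_k(x_t).
\]
Its $n$ summands are martingale differences. By \eqref{eq:sens}, its second moment given $u$ and $\mathcal G$ is at most $Cns^{-2}(1+T\beta_k^2)$. Apply (b) to $u\mapsto p_u(Y)$ and integrate over $Y$. The mutual information $I$ between $u$ and $Y$ under the conditional law satisfies
\[
I\le\frac{Cn}{ds^2}\,\E[1+T\beta_k^2\mid\mathcal G]\le Cc_1d\;\E[1+T\beta_k^2\mid\mathcal G].
\]

Every $k$-hit satisfies $\ip u{\Pi_{k-1}x}\ge c_Q\|\Pi_{k-1}x\|>0$, where $c_Q=3/\sqrt{9+2Q}$. Under the product of the marginal laws of $u$ and $Y$, fact (a) and Markov's inequality therefore bound the probability of $\mathcal E$ by
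\[
\frac{n+1}{n_0}\,e^{-c_Q^2d/4}\le2d^5e^{-c_Q^2d/4}\le e^{-cd}.
\]
This bound does not depend on $s$, which is the reason for waiting for $n_0$ hits. By (c), $\PP(\mathcal E\mid\mathcal G)\le(I+\log2)/(cd)$. Averaging over $\mathcal G$ on the event that level $k$ is reached, and using \eqref{eq:beta}, we obtain
\[
\PP\{\text{level $k$ is short}\}\le Cc_1+C/d\le1/20
\]
for small $c_1$ and $c_2$.

\medskip\noindent{\bf Step 3: the output is not accurate.}
If $k_{N+1}>T/2$, then levels $1,\dots,T/2$ were all left using only the first $N$ answers. Each of them that is not short used at least $n+1>c_1d^2s^2$ answers. As $N\le c_1Td^2s^2/4$, at least $T/4$ of them are short. By Step 2 and Markov's inequality, this has probability at most $0.1$.

Together with \eqref{eq:lucky}, this shows that with probability at least $0.8$, either $\|\hat x\|^2>2QT$, or $\ip{u_j}{\hat x}\le1$ for all $j>T/2$. In the first case $F(\hat x)-F^*\ge\omega T>T$. In the second, \eqref{eq:gap} gives $F(\hat x)-F^*\ge17(T/2-1)>T$. By Step 1, the event $F(\hat x)-F^*>T$ has probability at least $0.7$ under the true oracle. This proves Lemma \ref{lem:chain}.\qed

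\end{document}
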